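\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[bookmarks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hu}{\mathcal{H}_u}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Co}{\mathcal{C}_0}
\newcommand{\Dc}{D_{\mathcal{H}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Measure Equivalence via Integration by Parts]
{Measure Equivalence for Infinite-Dimensional Continuous Normalizing Flow via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{28C20, 60G30, 62F15}
\keywords{functional continuous normalizing flow, Gaussian measure, Radon--Nikodym derivative, integration by parts}

\begin{abstract}
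Continuous normalizing flows on function spaces provide learned priors for Bayesian inverse problems. To train and use such a prior, one needs its density with respect to a Gaussian reference measure. Zhao, Jia and Zhou obtained this density by applying the Ramer--Kusuoka theorem to the Euler scheme and passing to the limit. We give a short proof of their theorem that works with the exact flow. By Gaussian integration by parts, the images of the reference measure under the inverse flow satisfy a linear integral equation. Its coefficient is bounded on balls, so iterating the equation produces the exponential series of the density. The proof uses no approximating flows, determinants, Jacobian formula or exponential moments. It also shows that the Lipschitz hypothesis of the theorem can be dropped.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In Bayesian inverse problems for partial differential equations, the unknown is a function and the prior is a measure on an infinite-dimensional space \cite{Stuart}. Standard samplers on such spaces require the prior to be described by its Radon--Nikodym (RN) derivative with respect to a Gaussian measure $\mu_0$ \cite{Cotter}. If the prior is learned by transporting $\mu_0$ with a neural network, the existence of this derivative has to be proved, since even a dilation takes $\mu_0$ to a singular measure.

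Zhao et al.\ \cite{FNF} treated this question for normalizing flows with finitely many layers. Zhao, Jia and Zhou \cite{ZJZ} then introduced functional continuous normalizing flows (f-CNFs), in which the transport is given by a neural ordinary differential equation (ODE) \cite{NODE}. Their main result \cite[Theorem 2.8]{ZJZ} states that the transported measure is equivalent to $\mu_0$ and gives its RN derivative. The proof applies the transformation theorem of Ramer and Kusuoka \cite{Ramer,Kusuoka}, in the form of \cite[Section 6.6]{Bogachev}, to the Euler scheme. It then establishes the convergence of the inverse Euler maps, of the Fredholm determinants and of the Cameron--Martin terms, dominates the densities by Fernique's theorem, and concludes with a limit theorem for pushforward measures.

Flows on Gaussian spaces also have a long history in stochastic analysis, where it is classical that the density is the exponential of the divergence integrated along trajectories. For example, Cruzeiro \cite{Cruzeiro} and Bogachev and Mayer-Wolf \cite{BMW} treated Sobolev vector fields by constructing finite-dimensional flows and passing to the limit under exponential integrability assumptions. Ambrosio and Figalli \cite{AF} weakened these assumptions by means of commutator estimates for the continuity equation. Kulik and Pilipenko \cite{KP} studied transformations and flows for smooth non-Gaussian measures.

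The work closest to ours deduces equivalence from an integration by parts formula, by differentiating the transported measure in time. This idea is due to Bell \cite{Bell85} for translations, and was developed by Daletskii and Sokhadze \cite{DS} and by Smolyanov and von Weizs\"acker \cite{SW}; see \cite[Section 1.2]{Lobus} for a comparison. The delicate point is the return from the differentiated identity to the measures themselves. Bell's criterion for flows, as stated in \cite[Theorem 3]{Bell06}, assumes that the divergence is differentiable along the vector field, whereas the divergence of an f-CNF is merely continuous. Smolyanov and von Weizs\"acker \cite[Theorem 3.3]{SW} settle this point within a general theory of differentiable families of measures, through a dominating measure and jointly measurable densities.

In this paper we follow the idea of Bell and observe that, for an f-CNF, the return step is elementary. Let $\nu_t$ be the image of $\mu_0$ under the inverse of the flow at time $t$, and let $a_t(u)$ be the Gaussian divergence of the vector field along the trajectory starting from $u$. Integration by parts gives
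\begin{equation}\label{equ:idea}
\nu_t=\mu_0+\int_0^t a_s\,\nu_s\,ds .
\end{equation}
The right-hand side only multiplies measures by functions, so \eqref{equ:idea} can be restricted to a ball, where $|a_s|\le K$. Substituting the equation into itself generates the power series of $\exp(\int_0^ta_s\,ds)\,\mu_0$. Since every $\nu_s$ has mass one, the remainder after $n$ terms is at most $(Kt)^n/n!$. This gives the equivalence and the density together.

The density formula and the use of integration by parts are thus not new. What this paper contributes is the following:
\begin{enumerate}
\item We prove \cite[Theorem 2.8]{ZJZ} from one-dimensional integration by parts, the basic theorem on ODEs, and the uniqueness of Fourier transforms. The flow is never approximated, no Jacobian formula is used in any dimension, and only the first moment of $\mu_0$ enters.
\item The same proof removes the assumption that the vector field is Lipschitz continuous in the norm of the ambient space.
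\end{enumerate}

Section \ref{sec:f-CNF} fixes the setting and states two lemmas and the theorem. Section \ref{sec:conclusion} discusses the scope of the argument. All proofs are in Appendix \ref{appendix:proofs}.

\section{Functional Continuous Normalizing Flows}\label{sec:f-CNF}

This section describes the model, in the notation of \cite{ZJZ}, and states the results.

\subsection{Basic Setting}\label{subsec:setting}

Let $\Hu$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\mu_0=\mathcal N(0,\Co)$ with $\Co$ injective. Choose an orthonormal basis with $\Co e_k=\lambda_ke_k$, and let $\Pi_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Under $\mu_0$ the coordinates $u_k=\langle u,e_k\rangle$ are independent with laws $\mathcal N(0,\lambda_k)$, and $\int\|u\|\,d\mu_0<\infty$. The Cameron--Martin space $\Hc=\Co^{1/2}\Hu$ has the inner product $\langle z,w\rangle_{\Hc}=\sum_kz_kw_k/\lambda_k$. In particular,
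\begin{equation}\label{equ:CM}
\langle z,w\rangle_{\Hc}=\langle z,\Co^{-1}w\rangle
\qquad\text{for } z\in\Hc,\ w\in\Co\Hu .
\end{equation}
A map $F$ from $\Hu$ to $\Hc$ or $\mathbb C$ is \emph{differentiable along $\Hc$} if, for every $u$, the map $z\mapsto F(u+z)$ is Fr\'echet differentiable on $\Hc$. Its derivative at $z=0$ is written $\Dc F(u)$. The trace $\Tr$ and the trace norm $\|\cdot\|_1$ refer to operators on $\Hc$.

An f-CNF is the flow $f_t(u)=v(t)$, $0\le t\le T$, of the ODE
\begin{equation}\label{equ:ODE}
\frac{dv(t)}{dt}=h(v(t),t),\qquad v(0)=u .
\end{equation}
The network parameter $\theta$ of \cite{ZJZ} is fixed and left out of the notation. We assume:
\begin{itemize}
\item[(H1)] $h:\Hu\times[0,T]\to\Hu$ is continuous, takes values in $\Co\Hu$, and satisfies $\sup_{u,t}\|\Co^{-1}h(u,t)\|\le M_1<\infty$.
\item[(H2)] Each $h(\cdot,t)$ is differentiable along $\Hc$. The operator $\Dc h(u,t)$ is of trace class, is continuous in $(u,t)$ for the trace norm, and satisfies $\sup_{u,t}\|\Dc h(u,t)\|_1\le M_2<\infty$.
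\end{itemize}
The class $\mathcal T(\mu_0,[0,T],\Hc)$ of \cite[Definition 2.7]{ZJZ} consists of the fields that satisfy (H1) and (H2) and are, in addition, Lipschitz continuous on $\Hu$ uniformly in $t$.\footnote{The first condition of that definition asks for differentiability only at almost every $u$, while the third takes $\Dc h$ to be defined and continuous everywhere. This amounts to (H2). Indeed, $\mu_0$ has full support, so the identity $h(u+z,t)-h(u,t)=\int_0^1\Dc h(u+rz,t)z\,dr$ extends by continuity from almost every $u$ to every $u$.}

\subsection{The Radon--Nikodym Derivative}\label{subsec:RN}

The Gaussian divergence of a bounded field $w:\Hu\to\Hc$, when it exists, is the unique $\delta_{\mu_0}w\in L^1(\mu_0)$ such that
\[
\int \Dc F(u)\,w(u)\,d\mu_0=-\int F\,\delta_{\mu_0}w\,d\mu_0
\]
for all cylindrical functions $F$ of class $C_b^\infty$ \cite[Section 5.8]{Bogachev}. The density in \cite{ZJZ} is expressed through the extended pairing
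\begin{equation}\label{equ:ext}
\langle u,w(u)\rangle_{\Hc}^{\mathrm{ext}}:=\Tr\Dc w(u)-\delta_{\mu_0}w(u),
\end{equation}
which is also described in \cite[Remark 2.3]{ZJZ} as the limit in measure of $\langle\Pi_mu,\Pi_mw(u)\rangle_{\Hc}$. Both descriptions become explicit for the following fields.

\begin{definition}\label{def:regular}
A continuous map $w:\Hu\to\Hu$ with values in $\Co\Hu$ is \emph{regular} if it is differentiable along $\Hc$ and
\[
\sup_u\|\Co^{-1}w(u)\|<\infty,\qquad \sup_u\|\Dc w(u)\|_1<\infty .
\]
\end{definition}

Each $h(\cdot,t)$ is regular by assumption. The first lemma is the usual Gaussian integration by parts formula.

\begin{lemma}\label{lem:parts}
Let $w$ be regular. Let $F:\Hu\to\mathbb C$ be bounded, continuous, and differentiable along $\Hc$ with bounded derivative. Then
\begin{equation}\label{equ:parts}
\int\Dc F(u)\,w(u)\,d\mu_0
=-\int F(u)\bigl(\Tr\Dc w(u)-\langle u,\Co^{-1}w(u)\rangle\bigr)\,d\mu_0 .
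\end{equation}
Under either description, the pairing $\langle u,w(u)\rangle_{\Hc}^{\mathrm{ext}}$ exists and equals $\langle u,\Co^{-1}w(u)\rangle$ almost everywhere.
\end{lemma}

The second lemma records how solutions of \eqref{equ:ODE} depend on their initial data.

\begin{lemma}\label{lem:flow}
Under {\rm(H1)} and {\rm(H2)}, equation \eqref{equ:ODE} has a unique solution, and $v(t)-u$ is a $C^1$ curve in $\Hc$. Each $f_t$ has an inverse $g_t$, and $f_t(u)$ and $g_t(u)$ are continuous in $(u,t)$. The maps $f_t-I$ and $g_t-I$ are regular, with bounds independent of $t$. With $\Dc g_t:=I+\Dc(g_t-I)$, we have
\begin{equation}\label{equ:transport}
\partial_tg_t(u)=-\Dc g_t(u)\,h(u,t).
\end{equation}
\end{lemma}

We can now state the measure equivalence theorem, which contains \cite[Theorem 2.8]{ZJZ}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. Put $f=f_T$ and $\mathcal T(u)=f(u)-u$. Then $f_\#\mu_0$ and $\mu_0$ are equivalent, and for $\mu_0$-almost every $u$,
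\begin{equation}\label{equ:main}
\frac{df_\#\mu_0}{d\mu_0}(f(u))
=\exp\left(\frac12\|\mathcal T(u)\|_{\Hc}^2+\langle u,\mathcal T(u)\rangle_{\Hc}^{\mathrm{ext}}
-\int_0^T\Tr\Dc h(v(t),t)\,dt\right),
\end{equation}
where $v$ solves \eqref{equ:ODE}. The pairing in this formula equals $\langle u,\Co^{-1}\mathcal T(u)\rangle$.
\end{theorem}

\begin{remark}
In infinite dimensions, (H1) and (H2) are strictly weaker than the assumptions of \cite{ZJZ}. Choose $n_1<n_2<\cdots$ with $\lambda_{n_k}\le16^{-k}$, and set
\[
h(u,t)=\sum_{k\ge1}2^{-k}\sin\bigl(u_{n_k}/\sqrt{\lambda_{n_k}}\bigr)\,e_1 .
\]
This series and the series of its derivatives along $\Hc$ converge uniformly, the latter in trace norm, so (H1) and (H2) hold. The derivative at $u=0$ in the direction $e_{n_k}$ has norm at least $2^k$, so $h$ is not Lipschitz continuous on $\Hu$.
\end{remark}

\begin{remark}
The proof of posterior well-posedness in \cite{ZJZ} uses a bound on the density that is obtained there from the Euler scheme. It can be read off from \eqref{equ:main}. Since $\Co^{-1}\mathcal T$ is bounded, the exponent is $O(1+\|u\|)=O(1+\|f(u)\|)$. Hence $\frac{df_\#\mu_0}{d\mu_0}(y)\le C_1\exp(C_2\|y\|)$ for some constants $C_1$ and $C_2$.
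\end{remark}

\section{Conclusion}\label{sec:conclusion}

The equivalence theorem for f-CNF priors reduces to the linear equation \eqref{equ:idea}, which is solved by the exponential series. The Gaussian structure enters only through Lemma \ref{lem:parts}. The two lemmas that yield \eqref{equ:idea} also show that the extended pairing in the statement exists, so this requires no separate argument.

The series argument depends on the divergence being bounded on balls. It therefore does not recover the results of \cite{Cruzeiro,BMW,AF} for Sobolev fields, whose divergence is defined only almost everywhere. Nor does it reprove the result on flows with finitely many layers \cite[Lemma 2.1]{ZJZ}, which is no longer needed for the continuous model.

\appendix

\section{Proofs of Measure Equivalence}\label{appendix:proofs}

\subsection{Ordinary Differential Equations and Fourier Transforms}\label{subappendix:facts}

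Apart from elementary analysis, we use two textbook facts.

\textbf{Fact 1 (Dependence on initial data).}
Let $E$ be a Banach space and $P$ a metric space. Let $G:P\times E\times[0,T]\to E$ be bounded and continuous, with a Fr\'echet derivative $D_zG$ in the second variable that is bounded and continuous in operator norm. Then $z'=G(p,z,t)$, $z(s)=\zeta$, has a unique solution on $[0,T]$. The value $z(t)$ is continuous in $(p,\zeta,s,t)$ and Fr\'echet differentiable in $\zeta$. Its derivative $J(t)$ solves $J'=D_zG(p,z(t),t)J$, $J(s)=I$. See \cite[Chapter II]{Cartan}; the joint continuity holds because the Picard iterates converge uniformly.

\textbf{Fact 2 (Uniqueness of Fourier transforms).}
A finite signed Borel measure on $\Hu$ is determined by the integrals of the functions $e^{i\langle\xi,\cdot\rangle}$, $\xi\in\Hu$. See \cite[Chapter 1]{DaPrato} for positive measures; the signed case follows from the Jordan decomposition.

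\subsection{Proof of Lemma \ref{lem:parts}}

\begin{proof}
Write $\partial_k$ for the derivative in the direction $e_k$. As a function of the coordinate $u_k$, the product $Fw_k$ is bounded and has a bounded derivative. We integrate it by parts against $\mathcal N(0,\lambda_k)$, integrate over the other coordinates, and sum over $k\le m$:
\[
\int\Bigl(\Dc F\,\Pi_mw+F\sum_{k\le m}\partial_kw_k\Bigr)d\mu_0
=\int F\sum_{k\le m}\frac{u_kw_k}{\lambda_k}\,d\mu_0 .
\]
Now let $m\to\infty$. We have $\Pi_mw\to w$ in $\Hc$, and $\|\Pi_mw\|_{\Hc}\le\|w\|_{\Hc}$ is bounded. The numbers $\partial_kw_k$ are the diagonal entries of $\Dc w$ in the orthonormal basis $\{\sqrt{\lambda_k}\,e_k\}$ of $\Hc$, so their partial sums tend to $\Tr\Dc w$ and are bounded by $\|\Dc w\|_1$. The sum on the right is
\[
\langle\Pi_mu,\Pi_mw\rangle_{\Hc}=\langle\Pi_mu,\Co^{-1}w\rangle\longrightarrow\langle u,\Co^{-1}w\rangle ,
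\]
and is bounded by a constant times $\|u\|$. Dominated convergence gives \eqref{equ:parts}. That identity evaluates the pairing \eqref{equ:ext}, and the last display evaluates its other description.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flow}}

\begin{proof}
By \eqref{equ:CM} and (H1), $h$ is bounded in $\Hc$ and
\[
\|h(u,t)-h(u',t')\|_{\Hc}^2\le2M_1\|h(u,t)-h(u',t')\| .
\]
Thus $h$ is continuous into $\Hc$. It follows that $v'=h(v,t)$, $v(s)=u$, holds if and only if $z=v-u$ solves $z'=h(u+z,t)$, $z(s)=0$, in $\Hc$. By (H2), Fact 1 applies to this equation with $u$ as the parameter. It gives a unique solution $v(t)=\Phi_{s,t}(u)$, continuous in $(u,s,t)$. By uniqueness, $f_t=\Phi_{0,t}$ has the inverse $g_t=\Phi_{t,0}$.

For $\zeta\in\Hc$, the solution with $z(s)=\zeta$ is $\Phi_{s,t}(u+\zeta)-u$. Hence $\Phi_{s,t}-I$ is differentiable along $\Hc$ with derivative $J(t)-I$, and
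\[
\Co^{-1}(\Phi_{s,t}(u)-u)=\int_s^t\Co^{-1}h(v(r),r)\,dr,\qquad
J(t)-I=\int_s^t\Dc h(v(r),r)J(r)\,dr .
\]
The first integrand has continuous coordinates and norm at most $M_1$. The second is continuous in trace norm, and its trace norm is at most $M_2e^{TM_2}$ by Gronwall's inequality. So $\Phi_{s,t}-I$ is regular, with bounds $TM_1$ and $TM_2e^{TM_2}$.

Finally, $g_{t+\varepsilon}=g_t\circ\Phi_{t+\varepsilon,t}$, and $\Phi_{t+\varepsilon,t}(u)-u=-\varepsilon h(u,t)+o(\varepsilon)$ in $\Hc$ by the continuity of $h$. The chain rule gives \eqref{equ:transport}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Set
\[
b_t(u)=\Tr\Dc h(u,t)-\langle u,\Co^{-1}h(u,t)\rangle,\qquad
a_t=b_t\circ f_t,\qquad A=\int_0^Ta_t\,dt,
\]
and let $\nu_t=(g_t)_\#\mu_0$. The function $b_t(u)$ is Borel in $(u,t)$, and $|b_t(u)|\le M_2+M_1\|u\|$. As $f_t-I$ is uniformly bounded, $a_t$ is bounded on bounded sets, uniformly in $t$.

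\textbf{Step 1: the integral equation.}
Let $\phi=e^{i\langle\xi,\cdot\rangle}$ and $F_t=\phi\circ g_t$. By Lemma \ref{lem:flow}, both $\Dc F_t$ and $\partial_tF_t=-\Dc F_t\,h(\cdot,t)$ are uniformly bounded. We may therefore differentiate under the integral sign and apply Lemma \ref{lem:parts}:
\[
\frac{d}{dt}\int\phi\,d\nu_t=-\int\Dc F_t\,h(\cdot,t)\,d\mu_0=\int F_t\,b_t\,d\mu_0=\int\phi\,a_t\,d\nu_t .
\]
This derivative is bounded, and integration in time gives
\begin{equation}\label{equ:volterra}
\int\phi\,d\nu_t=\int\phi\,d\mu_0+\int_0^t\!\!\int\phi\,a_s\,d\nu_s\,ds .
\end{equation}
The last term is the integral of $\phi$ against a finite signed measure, namely the image of $b_s(u)\,\mu_0(du)\,ds$ on $\Hu\times[0,t]$ under $(u,s)\mapsto g_s(u)$. By Fact 2, \eqref{equ:volterra} holds for every bounded Borel function $\phi$.

\textbf{Step 2: iteration.}
Let $B$ be a bounded Borel set, with $|a_s|\le K$ on $B$ for all $s$. Apply \eqref{equ:volterra} successively to $\mathbf 1_B$, $\mathbf 1_Ba_{s_1}$, $\mathbf 1_Ba_{s_1}a_{s_2}$, and so on. By symmetry, the integral of $a_{s_1}\cdots a_{s_j}$ over the simplex $\Delta_j=\{T>s_1>\dots>s_j>0\}$ equals $A^j/j!$. After $n$ applications we obtain
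\[
\nu_T(B)=\int_B\sum_{j=0}^{n-1}\frac{A^j}{j!}\,d\mu_0
+\int_{\Delta_n}\int_Ba_{s_1}\cdots a_{s_n}\,d\nu_{s_n}\,ds_1\cdots ds_n .
\]
Since $\nu_{s_n}$ is a probability measure, the last term has modulus at most $(KT)^n/n!$, which tends to zero. Also $|A|\le KT$ on $B$. Hence $\nu_T(B)=\int_Be^A\,d\mu_0$, and by monotone convergence $\nu_T=e^A\mu_0$ on all Borel sets. Pushing this identity forward by $f$ gives $\mu_0=e^{A\circ g_T}f_\#\mu_0$. The factor is finite and positive everywhere, so the two measures are equivalent and
\[
\frac{df_\#\mu_0}{d\mu_0}(f(u))=e^{-A(u)}\qquad\text{for $\mu_0$-almost every }u .
\]

\textbf{Step 3: the exponent.}
Write $v(t)=u+z(t)$, so that $z'(t)=h(v(t),t)$, $z(0)=0$ and $z(T)=\mathcal T(u)$. By \eqref{equ:CM},
\begin{align*}
\int_0^T\langle v(t),\Co^{-1}h(v(t),t)\rangle\,dt
&=\int_0^T\bigl(\langle u,\Co^{-1}z'(t)\rangle+\langle z(t),z'(t)\rangle_{\Hc}\bigr)\,dt\\
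&=\langle u,\Co^{-1}\mathcal T(u)\rangle+\frac12\|\mathcal T(u)\|_{\Hc}^2 .
\end{align*}
The field $\mathcal T$ is regular by Lemma \ref{lem:flow}, so Lemma \ref{lem:parts} identifies $\langle u,\Co^{-1}\mathcal T(u)\rangle$ with $\langle u,\mathcal T(u)\rangle_{\Hc}^{\mathrm{ext}}$. Therefore $-A(u)$ is the exponent in \eqref{equ:main}.
\end{proof}

\end{document}
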